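\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{infthm}[thm]{Informal Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathcal{L}_{\mathcal{D}}}

\title{Training Deep Polynomial Convolutional Networks\\ to Global Optimality in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that single-channel convolutional networks with polynomial activations can be trained efficiently at every depth. Suppose that Gaussian inputs are labelled, up to bounded adversarial noise, by a network whose weights satisfy a mild size condition. For fixed filter size and activation degree, and with polynomially many samples, the square-error loss has a unique global minimizer on the neuromanifold. We compute this minimizer with polynomially many operations on real numbers. The filters may overlap, and the biases and activation polynomials may be unknown. For stride one, the bounds are polynomial in the depth $L$, whereas the Euclidean distance degree of the problem is $2^{\Omega(L^2)}$. The proof rests on a triangular structure in the logarithm of the network, expanded in the first input coordinate. This structure also yields a loss whose only stationary point, for noiseless labels, is the true network.
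\end{abstract}

\section{INTRODUCTION}

The functions that a neural architecture can represent form its \emph{neuromanifold}, and regression asks for the point of this set that is closest to the data. With polynomial activations, this is a nearest point problem on a semi-algebraic set. One can therefore try to read off the difficulty of training from algebraic invariants \citep{marchetti}.

For Convolutional Neural Networks (CNNs) with one channel and activation $z\mapsto z^r$, these invariants were determined by \citet{smk}. Their results point in two directions. The parametrization is regular and generically injective up to scaling, and the dimension of the neuromanifold is linear in the depth $L$. However, the generic Euclidean distance degree, which bounds the number of critical points of the loss, is at least $r^{L(L-1)/2}$. Linear regression in the ambient space of polynomials also involves $r^{\Omega(L^2)}$ unknowns. These results leave open whether the best fit can be \emph{found}.

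In this work, we show that it can, when the labels come from a network of the given architecture. We use that the first coordinate of the input reaches the output along a single path. If this coordinate is larger than the others by a constant factor, then the layers influence the output on widely separated scales, and they can be fitted in order. A Gaussian sample of polynomial size contains enough such inputs.

\subsection{Summary of Results}

We fix a bound $k$ on the filter sizes, the activation degree $r$, and a number $\kappa$ that controls the size of the weights of the labelling network, or \emph{teacher} (Definition~\ref{def:tame}). The depth and the strides are arbitrary. We treat both the monomial model of \citet{smk} and the model with trainable biases and activation polynomials.

\begin{infthm}[Theorem~\ref{thm:main}]
Draw $N=\mathrm{poly}(d)$ Gaussian inputs, where $d$ is the input dimension. With high probability, for all teachers and all suitably bounded label noise, the square-error loss has a unique global minimizer on the whole neuromanifold. It is found with $O(L+\log N)$ Gauss--Newton steps, and each further step gives $r^{L-1}$ more correct binary digits. Without noise, the minimizer is the teacher.
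\end{infthm}

For stride one and scalar output we have $d\le kL$, so the numbers of samples and operations are polynomial in the depth. The exponent depends on $k,r,\kappa$. For inputs with polynomial tails, $O(L^5)$ samples suffice to recover the filters (Corollary~\ref{cor:tails}).

The algorithm needs no warm start. It begins with a second loss, which compares the logarithms of predictions and labels on a weighted subsample. The subsample is chosen without looking at the labels.

\begin{infthm}[Theorem~\ref{thm:land}]
At every depth, and for noiseless labels, the teacher is the only stationary point of the logarithmic loss in the box of admissible parameters. With noise, all stationary points lie close to the teacher.
\end{infthm}

We count operations in exact real arithmetic. The labels are values of a polynomial of degree $r^{L-1}$, so the numbers involved are long. Some such convention is necessary: the filters cannot be recovered from polynomially many leading digits of polynomially many labels (Remark~\ref{rmk:digits}).

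\section{RELATED WORK}

We discuss the geometry of convolutional networks, known learning guarantees, and the origins of our tools.

\paragraph{Convolutional Neuromanifolds.}
The closest work is that of \citet{smk}. Their proofs of identifiability and regularity isolate the terms that contain the leftmost input variable. We borrow this idea and make it quantitative, uniformly in the depth. Identifiability has since been established for generic polynomial activations of large degree \citep{razor} and for group convolutions \citep{hendi}. Convergence of gradient flow has been studied for linear CNNs \citep{diederen}. These works do not provide an efficient way to reach a global minimum.

\paragraph{Provable Learning of Deep Networks.}
Convolutional networks with one hidden layer have been learned with disjoint patches \citep{brutzkus} and with overlapping ones \citep{goel}. \citet{ge} design a loss without spurious minima for fully-connected networks with one hidden layer. Layerwise training learns certain deep hierarchical models of data, using wide learners \citep{daniely,ren}. For polynomial networks, \citet{allenzhu} learn quadratic targets with skip connections and very slowly growing depth, assuming that later layers contribute much less than earlier ones. As in their work, our later stages correct the earlier layers, but here the separation of scales comes from the selected inputs. \citet{tang} recover input-convex fully-connected polynomial networks from $d^{L^2+O(L)}$ chosen queries, also in exact real arithmetic. Their architecture differs from ours. We know of no earlier guarantee for polynomial CNNs that is polynomial in the depth.

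\paragraph{Expansions at Infinity and Small Balls.}
The normalized logarithm that we use is an analogue of the logarithm of the B\"ottcher coordinate in complex dynamics \citep{milnor}. Reading the inner factor of a composition from its top coefficients underlies the decomposition algorithm of \citet{kozen}. Cascades of linear filters and powers were considered in systems theory by \citet{smith}. To pass from coefficients to random samples, we combine a Remez-type inequality with the small-ball method \citep{mendelson}.

\section{BACKGROUND}

We first fix the models and then recall two standard tools.

\subsection{Polynomial Convolutional Networks}

The convolution of a filter $w$ and a vector $h$ with stride $s$ is $(w\star_s h)[j]=\sum_l w[l]\,h[sj+l]$. Indices start at $0$. Fix $L\ge2$, $r\ge 2$, filter sizes $2\le k_i\le k$, strides $s_i\ge1$, and dimensions $d_i=s_i(d_{i+1}-1)+k_i$ for $0\le i<L$, with $d_L\ge1$. We write
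\[
d=d_0,\qquad D=r^{L-1},\qquad S_i=s_0\cdots s_{i-1}.
\]
Note that $d\ge L+d_L$. A \emph{network} is a map $\varphi\colon\R^d\to\R^{d_L}$ of the form
\begin{equation}\label{eq:net}
h_0=x,\qquad z_i=w_i\star_{s_i}h_i,\qquad h_{i+1}=\sigma_i(z_i),\qquad \varphi(x)=h_L .
\end{equation}
Here $w_i\in\R^{k_i}$, and the $\sigma_i$ are monic polynomials acting entrywise. They have degree $r$ for $i<L-1$, and $\sigma_{L-1}$ has degree $1$.

In the \emph{monomial model}, each $\sigma_i$ is a pure power. In the \emph{general model}, the lower coefficients of the $\sigma_i$ are free parameters. The general model contains all single-channel CNNs with biases and activations of degree $r$, since a bias can be absorbed into the activation and a leading coefficient into the next filter. Everything below applies to either model. The \emph{neuromanifold} $\mathcal M$ is the set of all networks of the chosen model. For a dataset $\mathcal D$ of $N$ input--output pairs, the square-error loss is
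\[
\loss(\varphi)=\sum_{(x,y)\in\mathcal D}\|\varphi(x)-y\|_2^2 .
\]

\begin{defn}\label{def:tame}
Let $\kappa\ge2$. A network is \emph{$\kappa$-tame} if, for all $i$, we have $|w_i[0]|\ge\kappa^{-(i+1)}$, and the entries of $w_i$ and the coefficients of $\sigma_i$ have absolute value at most $\kappa^{i+1}$.
\end{defn}

By a union bound, a network with independent standard Gaussian parameters is $\kappa$-tame with probability at least $1-(k+r+1)/(\kappa-1)$, whatever its depth.

Throughout, a \emph{constant} depends only on $k,r,\kappa$. The letter $C$ denotes a large constant that may change from line to line. An \emph{operation} is an arithmetic operation, a comparison, an evaluation of $\exp$ or $\log$, or a draw of a uniform random number.

\subsection{Gauss--Newton Steps}

Consider a loss $\|y-\Psi(\theta)\|^2$ for a Euclidean norm, and write $\partial_u$ for the derivative in $\theta$ along $u$. A \emph{Gauss--Newton step} replaces $\theta$ by $\theta+u$, where $u$ minimizes $\|y-\Psi(\theta)-\partial_u\Psi(\theta)\|$. A step in a subset of the parameters restricts the support of $u$ to that subset. Each step solves one linear least squares problem.

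\subsection{Uniform Convergence}

Let $Q(\xi,x)$ be a real polynomial of degree at most $\Delta\ge2$. The sets $\{x: Q(\xi,x)\ge0\}$, for $\xi\in\R^q$, have VC dimension $O(q\log\Delta)$ \citep{goldberg}. The Vapnik--Chervonenkis theorem \citep[Chapter 4]{anthony} then gives the following.

\begin{thm}\label{thm:vc}
There is a universal constant $C_0$ with the following property. Draw $M\ge C_0(q\log\Delta+\log(1/\delta))$ independent points from any distribution. With probability at least $1-\delta$, for all $\xi\in\R^q$, the fraction of points with $Q(\xi,x)\ge0$ is within $1/8$ of the probability of this event.
\end{thm}

\section{TRAINING CONVOLUTIONAL NETWORKS}

We first describe the triangular structure of the parametrization. We then show that a random sample detects this structure, and finally turn to optimization. Most proofs are deferred to the appendix, and Section~\ref{sec:toy} works out a small case.

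\subsection{Geometry}

Consider networks \eqref{eq:net} with
\[
w_i[0]=1,\qquad \sigma_i(z)=z^r+\sum_{q=1}^{r-1}c_{i,q}z^{r-q}\quad(i<L-1),\qquad \sigma_{L-1}(z)=z+c_{L-1,1}.
\]
In the monomial model, the $c_{i,q}$ are zero and are not parameters. List the parameters as $\theta_1,\dots,\theta_n$, layer by layer. Within layer $i$, list first $w_i[1],\dots,w_i[k_i-1]$ and then $c_{i,1},c_{i,2},\dots$. We add a scale parameter $\theta_0$ and put
\[
\Phi_\theta=e^{D\theta_0}h_L,\qquad \theta\in\R^{n+1}.
\]
Let $\Theta$ be the box in which $\theta_0$ is free and the parameters of layer $i$ lie in $[-\kappa^{2(i+1)},\kappa^{2(i+1)}]$. For $j=1,2$, let $\Theta_j$ be the set of real points within $\ell^\infty$-distance $j$ of $\Theta$. Let $\Omega$ be the set of complex points within $\ell^\infty$-distance $3$ of $\Theta$.

\begin{lem}\label{lem:normal}
Let $\varphi$ be a network such that the coefficient of $x[0]^D$ in $\varphi(x)[0]$ is non-zero. Then $\varphi=\pm\Phi_\theta$ for some $\theta$, with the sign of that coefficient. For $t>0$, passing from $\varphi(x)$ to $t^{-D}\varphi(tx)$ divides $c_{i,q}$ by $t^{qr^i}$ and fixes the other parameters. If $\varphi$ is $\kappa$-tame, then this coefficient is non-zero, $|\theta_0|\le4\log\kappa$, and the rescaled parameters lie in $\Theta$ for all $t\ge C$.
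\end{lem}
\begin{proof} See Section~\ref{app:normal}. \end{proof}

We call $\theta$ the \emph{coordinates} of $\varphi$. Write $\lambda=1/x[0]$ and $x'=(x[1],\dots,x[d-1])$. Our main object is
\[
G_\theta(\lambda,x')=\frac1D\log\Big(\lambda^D\,\Phi_\theta(1/\lambda,x')[0]\Big).
\]
The argument of the logarithm is a polynomial that equals $e^{D\theta_0}$ at $\lambda=0$. Hence, for every $\theta$, we can regard $G_\theta$ as a formal power series in $\lambda$ with constant term $\theta_0$. The other terms do not involve $\theta_0$. The radius of convergence is bounded below independently of the depth.

\begin{lem}\label{lem:hol}
There is a constant $A\ge1$ such that $G$ is holomorphic and $|G_\theta-\theta_0|\le3$ for $\theta\in\Omega$, $|\lambda|\le1/A$, and complex $x'$ with $\|x'\|_\infty\le1$.
\end{lem}
\begin{proof} See Section~\ref{app:hol}. \end{proof}

We assign to each parameter $\theta_a$, $a\ge1$, an \emph{order} $m_a$, a \emph{site} $j_a$, and an exponent $e_a$:
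\[
(m_a,j_a,e_a)=\begin{cases}(r^i,\ S_ij,\ r^i)&\text{if }\theta_a=w_i[j],\\ (qr^i,\ 1,\ 0)&\text{if }\theta_a=c_{i,q}.\end{cases}
\]
The parameter $\theta_0$ has order $0$. The orders are non-decreasing in $a$, and grow geometrically from layer to layer. Thus
\begin{equation}\label{eq:orders}
a\le m_1+\dots+m_a\le Cm_a .
\end{equation}
A \emph{level} is a number $m=qr^i\le D$ with $1\le q<r$. We put $m^+=(q+1)r^i$, which is the next level if $m<D$. Then
\begin{equation}\label{eq:gaps}
(1+1/r)m\le m^+\le2m,\qquad\text{and every level below $m$ is at most }(1-1/r)m .
\end{equation}

A \emph{background} for $a$ is a choice $\beta$ of values in $[-1,1]$ for all entries of $x'$ other than $x[j_a]$. Given a series $P(\lambda,x')$, substitute $\beta$ and let $[P]^{a,\beta}_{b,e}$ be the coefficient of $\lambda^bx[j_a]^e$. We define
\[
\gamma_a^\beta(\theta)=[G_\theta]^{a,\beta}_{m_a,e_a}.
\]

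\begin{prop}\label{prop:tri}
The series $G_\theta$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Modulo $\lambda^{m_a}$, it does not depend on $\theta_a$.
\item For each level $m$, modulo $\lambda^{m^+}$, it is an affine function of the tuple of parameters of order $m$.
\item For each $a\ge1$ and each background $\beta$, we have $\gamma_a^\beta(\theta)=\alpha_a\theta_a+(\text{a polynomial in }\theta_1,\dots,\theta_{a-1})$, where $\alpha_a\ge1/(rm_a)$ is a number.
\end{enumerate}
\end{prop}
\begin{proof} See Section~\ref{app:tri}. \end{proof}

In particular, the coordinates of a network are unique. Inverting the triangular system loses a factor $C^{m_b}$ at the $b$-th step. By \eqref{eq:orders}, the product of these losses has the same form as the last one.

\begin{cor}\label{cor:inv}
Fix $a\ge1$ and any backgrounds $\beta_1,\dots,\beta_a$, and write $\gamma_b=\gamma_b^{\beta_b}$. Let $\theta\in\Theta_1$, $\theta'\in\R^{n+1}$ and $\delta=\max_{1\le b\le a}|\gamma_b(\theta')-\gamma_b(\theta)|$. If $\delta\le C^{-m_a}$, then $|\theta'_b-\theta_b|\le C^{m_a}\delta$ for $1\le b\le a$. Moreover, for all $v\in\R^{n+1}$,
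\[
|v_a|\le C^{m_a}\max_{1\le b\le a}|\partial_v\gamma_b(\theta)| .
\]
\end{cor}
\begin{proof} See Section~\ref{app:inv}. \end{proof}

\subsection{Sampling}\label{sec:sampling}

Let $0<\eps\le1/(2A)$. We will fix $\eps$ after Theorem~\ref{thm:land}; up to that point, \emph{no constant depends on $\eps$}. Consider the box of inputs
\[
B=[1/\eps,2/\eps]\times[-1,1]^{d-1},
\]
on which $0<\lambda\le\eps$. A \emph{design} $X$ consists of lists $X_1,\dots,X_n$ of $M$ points of $B$ each. It defines a Euclidean norm on functions on these points:
\[
\|f\|_X^2=\sum_{a=1}^n\frac{2^{-a}}{M}\sum_{x\in X_a}f(x)^2\ \le\ \max_X f^2 .
\]

Suppose that the entries of the inputs are independent, with common density $\rho$. Fix $t>0$ such that $\rho_*=\inf_{[0,2t/\eps]}\rho$ is positive. The \emph{selection at scale $t$} is the following rejection sampler. Form $n$ disjoint groups of $\lfloor N/n\rfloor$ inputs. An input $x$ of group $a$ is rejected unless $x/t\in B$ and $x[j_a]\ge0$. In that case, it is accepted with probability $\rho_*^2/(\rho(x[0])\rho(x[j_a]))$. The list $X_a$ consists of the first $M$ accepted inputs, divided by $t$. The overall acceptance probability is
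\begin{equation}\label{eq:p}
p=\rho_*^2\,\frac{t^2}{\eps}\Big(\int_{-t}^t\rho\Big)^{d-2}.
\end{equation}
For a point of $X_a$, the entries $x[0]$ and $x[j_a]$ are uniform on $[1/\eps,2/\eps]$ and $[0,1]$. They are independent of each other and of the remaining entries.

For a level $m$, let $\mathcal P_m$ be the set of polynomials obtained by truncating $\partial_vG_\theta$ to degree $2m$ in $\lambda$, where $\theta,v\in\R^{n+1}$. For $m=D$, we also include the polynomials $\lambda^D(\varphi-\psi)(1/\lambda,x')[0]$ with $\varphi,\psi\in\mathcal M$.

\begin{prop}\label{prop:rich}
There are constants $C,K$ such that the following holds. Let $M=\lceil C(L^2+\log(1/\delta))\rceil$ and $N\ge16nM/p$. With probability at least $1-\delta$, the selection yields a design $X$ with the following property. For every level $m$, every $P\in\mathcal P_m$, and every $a\ge1$ with $m_a\le m$, there is a background $\beta$ for $a$ such that
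\begin{equation}\label{eq:rich}
\max_{b,e}\ \eps^b\big|[P]^{a,\beta}_{b,e}\big|\le K^m\|P\|_X .
\end{equation}
\end{prop}
\begin{proof} See Section~\ref{app:rich}. \end{proof}

We call a design with this property \emph{rich}. On a rich design, the parametrization is regular in a quantitative sense. For a level $m$, put
\[
|v|_m=\max\{\eps^{m_a}|v_a| : a\ge1,\ m_a\le m\},\qquad \|v\|_{(m)}=\max\{|v_0|,|v|_m\}.
\]
Let $V_m\subseteq\R^{n+1}$ be the space of vectors supported on the parameters of order at most $m$, including $\theta_0$.

\begin{thm}\label{thm:reg}
Let $\eps\le1/C$ and let $X$ be rich. For all $\theta\in\Theta_1$, all levels $m$, and all $v\in V_m$,
\[
\|v\|_{(m)}\le C^m\,\|\partial_vG_\theta\|_X .
\]
\end{thm}
\begin{proof} See Section~\ref{app:reg}. \end{proof}

\subsection{Optimization}

Let $X$ be a rich design, let $\theta^*\in\Theta$, and let $Y$ be a function on $X$ with
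\begin{equation}\label{eq:Y}
|Y-G_{\theta^*}|\le\nu\le\eps^{2D}.
\end{equation}
The \emph{logarithmic loss} is $\mathcal E(\theta)=\|Y-G_\theta\|_X^2$. A point $\theta\in\Theta$ is \emph{stationary} if $\partial_{\theta'-\theta}\mathcal E(\theta)\ge0$ for all $\theta'\in\Theta$. This includes all critical points in $\Theta$ and all constrained local minima on its boundary.

\emph{Progressive training} starts at $\theta=0$ and visits the levels in increasing order. At level $m$, it takes Gauss--Newton steps for $\mathcal E$ in the parameters of order at most $m$. It takes $3r$ steps at each level $m<D$, and $T\ge1$ steps at level $D$. There are at most $rL$ levels.

\begin{thm}\label{thm:land}
Let $\eps\le1/C$, let $X$ be rich, and assume \eqref{eq:Y}.
\begin{enumerate}[label=(\roman*)]
\item Every stationary point $\theta$ satisfies $\|\theta-\theta^*\|_\infty\le\eps^{-2D}\nu$. In particular, if $\nu=0$, then $\theta^*$ is the only stationary point.
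\item Progressive training returns $\theta$ with $\|\theta-\theta^*\|_\infty\le\max\{2^{-(T-1)D},\,\eps^{-2D}\nu\}$.
\end{enumerate}
\end{thm}
\begin{proof}
At level $m$, the parameters of higher order perturb $G$ by about $\eps^{m^+}$. By Theorem~\ref{thm:reg}, the others are visible at scale $(\eps/C)^m$. By \eqref{eq:gaps}, one choice of $\eps$ separates these two scales at all levels. The details are in Section~\ref{app:land}.
\end{proof}

From now on, $\eps\le(e\kappa)^{-4}$ is a fixed constant for which Theorems~\ref{thm:reg} and~\ref{thm:land} hold. By Lemma~\ref{lem:hol},
\begin{equation}\label{eq:big}
\Phi_\theta(x)[0]=\big(x[0]\,e^{G_\theta}\big)^D\ge1\qquad\text{if }x\in B,\ \theta\in\Theta_1,\ \theta_0\ge-4\log\kappa-1 .
\end{equation}
We now return to the square-error loss. In the next statement, the competing networks are not assumed to be tame.

\begin{prop}\label{prop:global}
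There is a constant $C_2$ such that the following holds with $R_0=C_2^{-D}/N$. Let $\mathcal D$ consist of $N\ge d$ pairs whose inputs satisfy $\|x\|_\infty\le12/\eps$ and contain a rich design. Suppose that $\|y-\Phi_{\theta^*}(x)\|_\infty\le\nu\le R_0^2$ for all $(x,y)\in\mathcal D$, where $\theta^*\in\Theta$ and $|\theta^*_0|\le4\log\kappa$.

Then $\loss$ has a unique global minimizer $\Phi_{\hat\theta}$ on $\mathcal M$, and $\|\hat\theta-\theta^*\|_2\le C_2^DN\nu$. From any $\theta$ with $\|\theta-\theta^*\|_2\le R_0$, taking $T$ Gauss--Newton steps for $\loss(\Phi_\theta)$ leads to a point within distance $2^{-TD}$ of $\hat\theta$.
\end{prop}
\begin{proof} See Section~\ref{app:global}. \end{proof}

For Gaussian inputs, our algorithm uses $t=\frac\eps4\sqrt{\log N}$ and $\delta=1/(2N)$. It has three steps.
\begin{enumerate}
\item Select a design $X$ at scale $t$. Replace each pair $(x,y)$ by $(x/t,\pm y/t^D)$, with a common sign that makes $y[0]$ positive at the first point of $X$.
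\item Run progressive training with $Y=\frac1D\log(y[0]/x[0]^D)$, taking $\lceil C\log N\rceil$ steps at the last level.
\item Continue with Gauss--Newton steps for the square-error loss on the full dataset. Then undo the rescaling and the change of sign.
\end{enumerate}

\begin{thm}\label{thm:main}
For all $k,r,\kappa\ge2$ there is a constant $C$ such that the following holds in both models, for every depth and all strides. Draw $N\ge d^{\,C}$ independent standard Gaussian inputs. With probability at least $1-1/N$ over the inputs and the selection, the statements below hold for every $\kappa$-tame network $\varphi^*$ and all labels with
\[
\|y-\varphi^*(x)\|_\infty\le\eta,\qquad\text{where}\quad \eta\le N^{-2}\big(\sqrt{\log N}/C\big)^{D}.
\]
\begin{enumerate}[label=(\roman*)]
\item The loss $\loss$ has a unique global minimizer $\hat\varphi$ on $\mathcal M$.
\item The normalized filters $w_i/w_i[0]$ of $\hat\varphi$ and $\varphi^*$ differ by at most $N\eta\,(C/\sqrt{\log N})^D$. If $\eta=0$, then $\hat\varphi=\varphi^*$.
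\item For every integer $T\ge1$, the algorithm finds the sign of $\hat\varphi$, and its coordinates up to error $2^{-TD}$, in at most $C(L+\log N)+T$ Gauss--Newton steps. The selection and each step take at most $CNdL^2$ operations.
\end{enumerate}
\end{thm}
\begin{proof} See Section~\ref{app:main}. \end{proof}

For stride one, scalar output and $N=\lceil d^{\,C}\rceil$, the whole computation takes $\mathrm{poly}(L,T)$ operations. In this case, the admissible noise level exceeds $2^D$ for large $L$. The theorem then covers, with high probability, Gaussian label noise of any fixed variance.

The exponent $C$ arises because dominant entries are rare under the Gaussian law. With heavier tails, the exponent is universal.

\begin{cor}\label{cor:tails}
Suppose that $\rho(s)$ lies between two positive multiples of $(1+|s|)^{-1-g}$, where $g>0$. There is a scale $t$ such that $N=O(d^2L(L^2+\log(1/\delta)))$ samples suffice for the following, with probability at least $1-\delta$. For every $\kappa$-tame teacher and all noise bounded by $\eta\le(\eps^2t)^D$, Step~1 and progressive training recover the normalized filters up to error $\max\{2^{-(T-1)D},\eta(\eps^2t)^{-D}\}$. The implied constant depends on $k,r,\kappa,\rho$.
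\end{cor}
\begin{proof}
Let $t$ be a large multiple of $d^{1/g}$. The last factor in \eqref{eq:p} is then at least $1/2$, so $p$ is at least a positive multiple of $t^{-2g}$, and hence of $d^{-2}$. Apply Proposition~\ref{prop:rich}. By Lemma~\ref{lem:normal} and \eqref{eq:big}, condition \eqref{eq:Y} holds with $\nu=\eta/t^D$, exactly as in Section~\ref{app:main}. Now apply Theorem~\ref{thm:land}.
\end{proof}

\begin{rmk}\label{rmk:digits}
Recovering the filters requires high precision. Take the monomial model with filter size two, stride one and scalar output. Let all filters be $(1,0)$, except for a filter $(1,1)$ in layer $L-2$ or in layer $L-1$. This gives the two tame networks
\[
(x[0]^{D/r}+x[1]^{D/r})^r\qquad\text{and}\qquad x[0]^D+x[1]^D .
\]
For Gaussian inputs, the ratio of the smaller to the larger of $|x[0]|,|x[1]|$ has density at most $2$. With probability at least $1/2$, it is below $1-1/(4N)$ on all $N$ inputs. If $D\ge CN$, the two networks then give the same labels up to relative error $Ce^{-D/(4rN)}$. Thus $\Omega(D/N)$ significant digits are needed to tell them apart.
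\end{rmk}

\section{CONCLUSIONS AND FUTURE WORK}

We have shown that the large Euclidean distance degree of polynomial CNNs does not obstruct training on data produced by a tame teacher. The logarithm of the network is triangular in the parameters, with estimates that hold uniformly in the depth. This gives a loss without spurious stationary points, and an algorithm that reaches the global minimizer of the square-error loss in polynomially many operations.

The result is not a practical recipe. The exponent for Gaussian inputs is large, and we have not analyzed rounding errors. The admissible noise is large in absolute terms, but small compared to the selected labels. We make no claim for arbitrary labels, or for gradient descent on the square-error loss.

Two questions remain. The first is whether the exponent for Gaussian inputs can be made independent of $k,r,\kappa$. The second concerns several channels. There, the path of the first input entry becomes a fully-connected network, and our estimates no longer apply.

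\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Li(2023)]{allenzhu} Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. \emph{COLT}, 2023.

\bibitem[Anthony and Bartlett(1999)]{anthony} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Brutzkus and Globerson(2017)]{brutzkus} A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. \emph{ICML}, 2017.

\bibitem[Daniely(2026)]{daniely} A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

\bibitem[Diederen et al.(2026)]{diederen} J.-M. Diederen, H. Rauhut, and U. Terstiege. Convergence of gradient flow for learning convolutional neural networks. arXiv:2601.08547, 2026.

\bibitem[Ge et al.(2018)]{ge} R. Ge, J. D. Lee, and T. Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}, 2018.

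\bibitem[Goel et al.(2018)]{goel} S. Goel, A. Klivans, and R. Meka. Learning one convolutional layer with overlapping patches. \emph{ICML}, 2018.

\bibitem[Goldberg and Jerrum(1995)]{goldberg} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Hendi et al.(2026)]{hendi} Y. Hendi, D. Persson, and M. Larfors. The geometry of polynomial group convolutional neural networks. arXiv:2603.29566, 2026.

\bibitem[Kozen and Landau(1989)]{kozen} D. Kozen and S. Landau. Polynomial decomposition algorithms. \emph{Journal of Symbolic Computation}, 7, 1989.

\bibitem[Marchetti et al.(2025)]{marchetti} G. L. Marchetti, V. Shahverdi, S. Mereta, M. Trager, and K. Kohn. Algebra unveils deep learning: An invitation to neuroalgebraic geometry. \emph{ICML}, 2025.

\bibitem[Mendelson(2015)]{mendelson} S. Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62, 2015.

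\bibitem[Milnor(2006)]{milnor} J. Milnor. \emph{Dynamics in One Complex Variable}. Princeton University Press, third edition, 2006.

\bibitem[Ren et al.(2026)]{ren} Y. Ren, Y. Dandi, F. Krzakala, and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

\bibitem[Shahverdi et al.(2025)]{smk} V. Shahverdi, G. L. Marchetti, and K. Kohn. On the geometry and optimization of polynomial convolutional networks. \emph{AISTATS}, 2025. arXiv:2410.00722.

\bibitem[Shahverdi et al.(2026)]{razor} V. Shahverdi, G. L. Marchetti, and K. Kohn. Learning on a razor's edge: Identifiability and singularity of polynomial neural networks. \emph{ICLR}, 2026.

\bibitem[Smith and Rugh(1974)]{smith} W. W. Smith and W. J. Rugh. On the structure of a class of nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 19, 1974.

\bibitem[Tang et al.(2026)]{tang} J. Tang, Q. Chen, S. Ding, and C. Fang. Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.

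\end{thebibliography}

\appendix

\section{ON THE LOGARITHM OF THE PARAMETRIZATION}

We use the following growth bound several times. Suppose that $\|x\|_\infty\le C$, and that the (complex) weights and activation coefficients of layer $i$ have modulus at most $C^{i+1}$, for all $i$. Then
\begin{equation}\label{eq:growth}
\|h_i\|_\infty,\ \|z_i\|_\infty\le C^{r^i}.
\end{equation}
Indeed, the numbers $H_i=\max\{1,\|h_i\|_\infty\}$ satisfy $H_{i+1}\le C^{i+1}H_i^r$. Therefore $r^{-i}\log H_i\le\log H_0+\sum_{l\ge1}lr^{-l}\log C$, which is bounded. The bound on $z_i$ follows since $i+1\le r^i$.

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
\begin{proof}
Put $\mu_i=\prod_{l\le i}w_l[0]^{r^{i-l}}$. The coefficient of $x[0]^D$ in $\varphi(x)[0]$ is $\mu_{L-1}$, so it is non-zero exactly when all $w_i[0]$ are non-zero. At $x=0$, the entries of $z_i$ have a common value $\bar z_i$. By induction, the vectors $(z_i-\bar z_i)/\mu_i$ are the pre-activations of the network with filters $w_i/w_i[0]$ and activations
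\[
z\mapsto\mu_i^{-r}\big(\sigma_i(\mu_iz+\bar z_i)-\sigma_i(\bar z_i)\big)\qquad(i<L-1).
\]
These are monic without constant term, and $c_{i,q}=\mu_i^{-q}\sigma_i^{(r-q)}(\bar z_i)/(r-q)!$. With $c_{L-1,1}=\sigma_{L-1}(\bar z_{L-1})/\mu_{L-1}$, the output of the new network is $\varphi/\mu_{L-1}$. We take $\theta_0=\frac1D\log|\mu_{L-1}|$. In the monomial model, all $\bar z_i$ and $c_{i,q}$ vanish. The claim on rescaling follows by dividing $z_i(tx)$ by $t^{r^i}$.

If $\varphi$ is tame, then $\big|\log|\mu_i|\big|\le r^i\sum_{l\ge0}(l+1)r^{-l}\log\kappa\le4r^i\log\kappa$. This bounds $\theta_0$. The normalized filter entries are at most $\kappa^{2(i+1)}$ in absolute value. By \eqref{eq:growth}, $|\bar z_i|\le C^{r^i}$, so $|c_{i,q}|\le C^{qr^i}$. After rescaling with $t\ge C$, we have $|c_{i,q}|\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hol}}\label{app:hol}
\begin{proof}
In the normalized network, induction on $i<L$ gives the following fact.
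\begin{quote}
$(\ast)$ The polynomial $h_i[j]$ involves only the variables $x[l]$ with $l\ge S_ij$. It has total degree $r^i$, and it is monic of degree $r^i$ in $x[S_ij]$.
\end{quote}
Define
\[
U_i=\sum_{j\ge1}w_i[j]\frac{h_i[j]}{h_i[0]},\qquad W_i=\sum_{q\ge1}c_{i,q}\,z_i[0]^{-q},\qquad \pi_i=\frac1{\min\{r^{i+1},D\}} .
\]
Then $z_i[0]=h_i[0](1+U_i)$ and $h_{i+1}[0]=z_i[0]^{\deg\sigma_i}(1+W_i)$. By $(\ast)$, both $\lambda^{r^i}h_i[0]$ and $\lambda^{r^i}z_i[0]$ are polynomials that equal $1$ at $\lambda=0$. Thus $U_i$ and $W_i$ are power series divisible by $\lambda^{r^i}$, and
\begin{equation}\label{eq:sum}
G_\theta=\theta_0+\sum_{i=0}^{L-1}\Big(r^{-i}\log(1+U_i)+\pi_i\log(1+W_i)\Big).
\end{equation}
The weights $r^{-i}$ and $\pi_i$ sum to at most $3$.

We show in turn that $U_0,W_0,U_1,W_1,\dots$ have modulus at most $1/2$ on the stated domain. If this holds for the terms preceding $U_i$, then $|\lambda^{r^i}h_i[0]|\ge8^{-r^i}$. For $j\ge1$, the entry $h_i[j]$ does not involve $x[0]$, so $|h_i[j]|\le C^{r^i}$ by \eqref{eq:growth}. Hence $U_i$ is holomorphic and $|U_i|\le(C|\lambda|)^{r^i}$, which is at most $1/2$ if $A\ge2C$. It follows that $|\lambda^{r^i}z_i[0]|\ge8^{-r^i}$, and in the same way $|W_i|\le(C|\lambda|)^{r^i}\le1/2$. The constant $C$ does not depend on $i$ or $A$. Each logarithm in \eqref{eq:sum} is therefore holomorphic and has modulus at most $1$.
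\end{proof}

\subsection{Proof of Proposition~\ref{prop:tri}}\label{app:tri}
\begin{proof}
In \eqref{eq:sum}, the parameter $w_i[j]$ occurs only in the terms of index at least $i$, which are divisible by $\lambda^{r^i}$. The parameter $c_{i,q}$ occurs in $W_i$ with a factor divisible by $\lambda^{qr^i}$, and otherwise only in terms divisible by $\lambda^{r^{i+1}}$. This proves (i).

Let $m=qr^i$ be a level. Since $m^+\le r^{i+1}$, the terms of index greater than $i$ vanish modulo $\lambda^{m^+}$. Expanding the two logarithms of index $i$ gives, modulo $\lambda^{m^+}$,
\[
G_\theta\equiv G^{<}+\begin{cases}\Big(r^{-i}\sum_{j\ge1}w_i[j]h_i[j]+\pi_ic_{i,1}\Big)\big/h_i[0]&\text{if }q=1,\\[1mm] \pi_i\,c_{i,q}\,z_i[0]^{-q}&\text{if }q\ge2.\end{cases}
\]
Here $G^<$ depends only on parameters of order less than $m$. So does $h_i$ in the first case, and $z_i$ in the second. This proves (ii).

Apart from the contribution of $G^<$, the coefficient of $\lambda^m$ is $r^{-i}\sum_{j\ge1}w_i[j]h_i[j]+\pi_ic_{i,1}$ or $\pi_ic_{i,q}$, respectively. This proves (iii) for $\theta_a=c_{i,q}$, with $\alpha_a=\pi_i$. For $\theta_a=w_i[j]$, we take the coefficient of $x[S_ij]^{r^i}$. The term $\pi_ic_{i,1}$ does not contribute to it. By $(\ast)$, this coefficient is $1$ in $h_i[j]$ and $0$ in $h_i[j']$ for $j'>j$, for every background. So (iii) holds with $\alpha_a=r^{-i}$.
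\end{proof}

\subsection{Proof of Corollary~\ref{cor:inv}}\label{app:inv}
\begin{proof}
By Lemma~\ref{lem:hol} and Cauchy's estimate, $|\gamma_b|\le3A^{m_b}$ on $\Omega$. By Cauchy's estimate in $\theta$, the function $\gamma_b$ is $3A^{m_b}$-Lipschitz on $\Theta_2$ for the $\ell^\infty$-norm.

Put $\Delta_b=\max_{1\le l\le b}|\theta'_l-\theta_l|$ and $\Delta_0=0$. Suppose that $\Delta_{b-1}\le1$. Let $\theta''\in\Theta_2$ agree with $\theta'$ in the coordinates $1,\dots,b-1$ and with $\theta$ in the others. By Proposition~\ref{prop:tri}(iii),
\[
\alpha_b|\theta'_b-\theta_b|=|\gamma_b(\theta')-\gamma_b(\theta'')|\le\delta+3A^{m_b}\Delta_{b-1}.
\]
Thus $\delta+\Delta_b\le C^{m_b}(\delta+\Delta_{b-1})$. Multiplying these inequalities and using \eqref{eq:orders} gives $\Delta_b\le C^{m_b}\delta$. By the assumption on $\delta$, this is at most $1$, so the induction continues up to $b=a$. For the last claim, take $\theta'=\theta+sv$ and let $s\to0$.
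\end{proof}

\section{ADDITIONAL PROOFS}

\subsection{Proof of Proposition~\ref{prop:rich}}\label{app:rich}

We start with a standard estimate. Write $\|f\|$ for the largest absolute value of a coefficient of $f$.

\begin{lem}\label{lem:ball}
Let $Q(s,\zeta)$ be a real polynomial of degree at most $\ell\ge1$ in each variable. If $(s,\zeta)$ is uniform on $[1,2]\times[0,1]$, then $|Q(s,\zeta)|\ge34^{-2\ell}\|Q\|$ with probability at least $1/4$.
\end{lem}
\begin{proof}
Let $f\ne0$ be univariate of degree at most $\ell$, and let $I\subset[0,2]$ be a closed interval of length one. We claim that $E=\{s\in I:|f(s)|\le34^{-\ell}\|f\|\}$ has measure less than $1/2$. Otherwise, $E$ contains $\ell+1$ points with consecutive gaps at least $1/(2\ell)$. Lagrange interpolation at these points gives
\[
\|f\|\le\max_E|f|\sum_{j=0}^\ell\frac{3^\ell(2\ell)^\ell}{j!\,(\ell-j)!}\le(12e)^\ell\max_E|f|<\|f\|,
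\]
a contradiction. Now write $Q=\sum_jQ_j(s)\zeta^j$. Apply the claim first to a $Q_j$ with $\|Q_j\|=\|Q\|$, and then to $Q(s,\cdot)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
The number of accepted inputs in a group is binomial with mean at least $8M$. By Chernoff's bound, all $n$ lists are filled except with probability $ne^{-M}\le\delta/2$.

Next, we have $\lambda^Dh_L[0]=1+\sum_{b\ge1}\lambda^bf_b$, where $f_b$ is a polynomial of degree at most $b$ in $x'$ and at most $2D$ in $\theta$. The coefficient of $\lambda^b$ in $G_\theta-\theta_0$ therefore has degree at most $b$ in $x'$ and at most $2bD$ in $\theta$. It follows that each $P\in\mathcal P_m$ has degree at most $2m$ in $\lambda$ and in $x'$; for differences of networks this is immediate. Moreover, $\mathcal P_m$ is a union of at most two polynomial families, each with at most $CL$ parameters and total degree at most $CD^2$.

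Apply Theorem~\ref{thm:vc} to $P^2-\tau^2$, with $\tau$ as a further parameter. Here $q\log\Delta\le CL^2$. Take a union bound over the at most $CL^2$ choices of a list, a level and a family. Except with probability $\delta/2$, the following holds for all $a$, $m$, $P\in\mathcal P_m$ and $\tau\ge0$. If the event $|P|\ge\tau$ has probability at least $1/4$ under the law of a point of $X_a$, then it contains at least $M/8$ points of $X_a$.

Now fix $P\in\mathcal P_m$ and $a$ with $m_a\le m$. Let $\Lambda$ be the minimum of the left side of \eqref{eq:rich} over the compact set of backgrounds. Condition on the background $\beta$ of a random point, and put $s=\eps x[0]$ and $\zeta=x[j_a]$. Then $s^{2m}P$ is a polynomial in $(s,\zeta)$ whose coefficients are the numbers $\eps^b[P]^{a,\beta}_{b,e}$. By Lemma~\ref{lem:ball}, with probability at least $1/4$,
\[
|P|\ge\tau:=4^{-m}34^{-4m}\Lambda .
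\]
This holds for every background, and hence unconditionally. Therefore $\|P\|_X^2\ge2^{-a}\tau^2/8$. Since $a\le Cm$ by \eqref{eq:orders}, we get $\Lambda\le K^m\|P\|_X$, with $K$ independent of $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
\begin{proof}
Let $P\in\mathcal P_m$ be the truncation of $\partial_vG_\theta$. Its constant term is $v_0$, so \eqref{eq:rich} with $a=1$ gives $|v_0|\le K^m\|P\|_X$. For each $b\ge1$ with $m_b\le m$, richness also provides a background $\beta_b$ with $\eps^{m_b}|\partial_v\gamma_b^{\beta_b}(\theta)|\le K^m\|P\|_X$. Since $\eps^{m_a}\le\eps^{m_b}$ for $b\le a$, Corollary~\ref{cor:inv} yields
\[
\|v\|_{(m)}\le C^m\|P\|_X .
\]
By Lemma~\ref{lem:hol} and Cauchy's estimate in $\theta$, for $|\lambda|\le1/A$ we have
\[
|\partial_vG_\theta-v_0|\le3\max_{a\ge1}|v_a|\le3\eps^{-m}|v|_m .
\]
Since $A\eps\le1/2$, summing the tail of the power series gives $|\partial_vG_\theta-P|\le3(A\eps)^{2m}\eps^{-m}|v|_m$ on $B$. Hence
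\[
\|v\|_{(m)}\le C^m\|\partial_vG_\theta\|_X+(C\eps)^m\|v\|_{(m)} .
\]
For $\eps\le1/(2C)$, the last term can be absorbed into the left side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:land}}\label{app:land}

Given $\theta\in\Theta_1$ and a level $m$, the \emph{error at level $m$} is the vector $v\in V_m$ that agrees with $\theta^*-\theta$ in the parameters of order at most $m$. Put $\chi_m=\eps^{m^+}$ for $m<D$, and $\chi_D=0$.

\begin{lem}\label{lem:taylor}
On $B$, we have $\ |G_{\theta^*}-G_\theta-\partial_vG_\theta|\le C^m\big(\eps^{-(1-1/r)m}|v|_m^2+\chi_m\big)$.
\end{lem}
\begin{proof}
Since $\Theta_1$ is a box, it contains the segment from $\theta$ to $\theta+v$. If $m=D$, then $\theta+v=\theta^*$. Otherwise, these two points differ only in parameters of order at least $m^+$. Then $G_{\theta^*}-G_{\theta+v}$ is divisible by $\lambda^{m^+}$ by Proposition~\ref{prop:tri}(i), and it is bounded by $6$ for $|\lambda|\le1/A$. By the Schwarz lemma, it is at most $6(A\eps)^{m^+}\le C^m\chi_m$ on $B$.

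It remains to bound the second derivative of $G$ along the segment. It does not involve $v_0$, and by \eqref{eq:orders} it is a sum of at most $(Cm)^2$ terms $v_av_b\,\partial_a\partial_bG$ with $1\le m_a\le m_b\le m$. By Cauchy's estimate, $|\partial_a\partial_bG|\le6$ for $|\lambda|\le1/A$. There are two cases.
\begin{itemize}
\item If $m_a<m$, we use that $\partial_a\partial_bG$ is divisible by $\lambda^{m_b}$. On $B$, the term is at most $6(A\eps)^{m_b}|v_av_b|\le6A^m\eps^{-m_a}|v|_m^2$.
\item If $m_a=m_b=m$, then $\partial_a\partial_bG$ is divisible by $\lambda^{m^+}$ by Proposition~\ref{prop:tri}(ii). On $B$, the term is at most $6A^{2m}\eps^{m^+-2m}|v|_m^2$.
\end{itemize}
By \eqref{eq:gaps}, both bounds are at most $C^m\eps^{-(1-1/r)m}|v|_m^2$. Taylor's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Put $\omega=\eps^{1/(3r)}$. Let $\theta\in\Theta_1$, let $v$ be its error at level $m$, and let $R=Y-G_\theta-\partial_vG_\theta$. Suppose that $v'\in V_m$ satisfies
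\begin{equation}\label{eq:hyp}
\|\partial_{v'}G_\theta\|_X\le\|R\|_X .
\end{equation}
Theorem~\ref{thm:reg} and Lemma~\ref{lem:taylor} give
\[
\|v'\|_{(m)}\le C^m\max\{\omega^{3m}\eps^{-m}|v|_m^2,\ \chi_m,\ \nu\}.
\]
This $C$ does not depend on $\eps$, so we may take $\eps$ small enough that $\omega\le\min\{1/C,1/(2\kappa^2)\}$. Call $\theta$ \emph{$m$-close} if $|v|_m\le(\eps/\omega)^m$. For such $\theta$, condition \eqref{eq:hyp} implies
\begin{equation}\label{eq:step}
\|v'\|_{(m)}\le\max\{\omega^m|v|_m,\ F_m\},\qquad F_m:=\omega^{-m}\max\{\chi_m,\nu\}\le\omega^{-m}\eps^{m^+}.
\end{equation}

Two points of $\Theta$ differ in the parameter $\theta_a$, $a\ge1$, by at most $2\kappa^{2m_a}\le\omega^{-m_a}$. This has two consequences.
\begin{enumerate}[label=(\alph*)]
\item Every point of $\Theta$ is $1$-close.
\item Let $m<D$ and $|v|_m\le\omega^{-m}\eps^{m^+}$. If the parameters of $\theta$ of order $m^+$ lie in the intervals that define $\Theta$, then $\theta$ is $m^+$-close.
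\end{enumerate}

\emph{Part (i).} Let $\theta\in\Theta$ be stationary and $m$-close. Since $\theta+v\in\Theta$, we have
\[
0\le\partial_v\mathcal E(\theta)=-2\langle R+\partial_vG_\theta,\ \partial_vG_\theta\rangle_X .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:hyp} holds with $v'=v$. Since $\omega<1$, inequality \eqref{eq:step} gives $\|v\|_{(m)}\le F_m$. By (a), (b) and induction, this holds at every level. At level $D$ we obtain
\[
\|\theta-\theta^*\|_\infty\le\eps^{-D}F_D=(\eps\omega)^{-D}\nu\le\eps^{-2D}\nu .
\]

\emph{Part (ii).} Let $\theta\in\Theta_1$ be $m$-close. By Theorem~\ref{thm:reg}, the Gauss--Newton step $u\in V_m$ is unique. The function $\partial_uG_\theta$ is the orthogonal projection of $\partial_vG_\theta+R$ onto $\{\partial_{u'}G_\theta:u'\in V_m\}$. So $\partial_{u-v}G_\theta$ is the projection of $R$, and the new error $v'=v-u$ satisfies \eqref{eq:hyp}.

By \eqref{eq:gaps}, we have $F_m\le\omega^{2m}\eps^m$. Hence \eqref{eq:step} gives $\|v'\|_{(m)}\le\eps^m$. All entries of $v'$ are thus at most $1$, so the new point lies in $\Theta_1$ and is again $m$-close. Iterating \eqref{eq:step}, the error after $j\ge1$ steps satisfies
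\begin{equation}\label{eq:iter}
\|v\|_{(m)}\le\max\{\omega^{(j-1)m}\eps^m,\ F_m\}.
\end{equation}
For $j=3r$, the first term equals $\omega^{-m}\eps^{2m}\le\omega^{-m}\eps^{m^+}$. The parameters of higher order are still zero, so (b) applies. By (a) and induction, each level $m$ therefore starts at an $m$-close point. At level $D$, multiplying \eqref{eq:iter} by $\eps^{-D}$ gives the claim, since $\eps\le\omega\le1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:global}}\label{app:global}
\begin{proof}
Recall that $\eps$ is now a constant. Let $\Psi(\theta)\in\R^{Nd_L}$ collect the predictions of $\Phi_\theta$ on the dataset, let $J(\theta)$ be its Jacobian, and let $\mathbf y$ collect the labels. Note that $\sqrt{Nd_L}\le N$. We first find a constant $C_1\ge1$ with two properties.
\begin{enumerate}[label=(\arabic*)]
\item If $N\nu\le C_1^{-D}$, then every $\varphi\in\mathcal M$ with $\loss(\varphi)\le\loss(\Phi_{\theta^*})$ equals some $\Phi_\theta$ with $\|\theta-\theta^*\|_2\le C_1^DN\nu$.
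\item On the Euclidean unit ball around $\theta^*$, we have $\|Jv\|_2\ge C_1^{-D}\|v\|_2$, and $J$ is $C_1^DN$-Lipschitz in operator norm.
\end{enumerate}

\emph{Proof of (1).} Both networks have residual of norm at most $N\nu$. So the polynomial $P=\lambda^D(\varphi-\Phi_{\theta^*})[0]\in\mathcal P_D$ satisfies $\|P\|_X\le2N\nu$. For each $a\ge1$, richness provides a background $\beta_a$ for which all coefficients $[P]^{a,\beta_a}_{b,e}$ are at most $C^DN\nu$. There are at most $(D+1)^2$ non-zero ones.

Substitute $\beta_a$, and consider the bidisc $|\lambda|\le1/A$, $|x[j_a]|\le1$. There we have $|P|\le C^DN\nu$. By Lemma~\ref{lem:hol}, the function $F=e^{DG_{\theta^*}}$ satisfies $|F|\ge C^{-D}$. Thus $|P/F|\le C^DN\nu\le1/2$ if $C_1$ is large. At $\lambda=0$, this shows that the coefficient of $x[0]^D$ in $\varphi(x)[0]$ is positive. By Lemma~\ref{lem:normal}, $\varphi=\Phi_\theta$ for some $\theta\in\R^{n+1}$. As power series,
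\[
G_\theta-G_{\theta^*}=\frac1D\log(1+P/F).
\]
By Cauchy's estimate, $|\theta_0-\theta_0^*|$ and all $|\gamma_a^{\beta_a}(\theta)-\gamma_a^{\beta_a}(\theta^*)|$ are at most $C^DN\nu$. Corollary~\ref{cor:inv} with $a=n$ proves (1).

\emph{Proof of (2).} On $B$, we have $\partial_v\Phi_\theta[0]=D\,\Phi_\theta[0]\,\partial_vG_\theta$. By \eqref{eq:big} and Theorem~\ref{thm:reg},
\[
\|Jv\|_2\ge\|\partial_vG_\theta\|_X\ge C^{-D}\|v\|_2 .
\]
By \eqref{eq:growth}, each entry of $\Psi$ is at most $C^D$ for complex $\theta$ within $\ell^\infty$-distance $2$ of $\theta^*$. Cauchy's estimate bounds the second derivatives of each entry on the unit ball by $C^D$. This proves (2).

Now put $C_2=6C_1^2$. Then $N\nu\le C_1^{-D}$ and $C_1^DN\nu\le R_0\le1/3$. Let $\hat\theta$ minimize the loss on the closed ball of radius $R_0$ around $\theta^*$. By (1), $\Phi_{\hat\theta}$ is a global minimizer on $\mathcal M$, and $\|\hat\theta-\theta^*\|_2\le C_1^DN\nu$. Its residual $\hat e=\mathbf y-\Psi(\hat\theta)$ satisfies $\|\hat e\|_2\le N\nu$ and $J(\hat\theta)^\top\hat e=0$.

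The rest is the classical local analysis of the Gauss--Newton method. Let $\|\theta-\hat\theta\|_2\le2R_0$ and $J=J(\theta)$. By (2),
\[
\mathbf y-\Psi(\theta)=\hat e+J(\hat\theta-\theta)+E,\qquad\|E\|_2\le C_1^DN\|\theta-\hat\theta\|_2^2 .
\]
The next iterate $\theta^+$ therefore satisfies
\[
\theta^+-\hat\theta=(J^\top J)^{-1}\big(J-J(\hat\theta)\big)^\top\hat e+(J^\top J)^{-1}J^\top E .
\]
Using (2) again,
\[
\|\theta^+-\hat\theta\|_2\le\big(C_1^{3D}N^2\nu+2C_1^{2D}NR_0\big)\|\theta-\hat\theta\|_2\le\big(36^{-D}+2\cdot6^{-D}\big)\|\theta-\hat\theta\|_2 .
\]
The last factor is at most $2^{-D}$, which proves the convergence claim. By (1), the coordinates of any global minimizer lie within $2R_0$ of $\hat\theta$. They form a fixed point of the iteration, so they equal $\hat\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Since $d\ge3$, the assumption $N\ge d^{\,C}$ lets us take $t=\frac\eps4\sqrt{\log N}$ larger than any given constant. For the Gaussian density,
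\[
\rho_*^2=\frac{e^{-4t^2/\eps^2}}{2\pi}=\frac{N^{-1/4}}{2\pi},\qquad 1-\int_{-t}^t\rho\le2N^{-\eps^2/32}\le\frac1{2d}.
\]
By \eqref{eq:p}, we get $p\ge N^{-1/4}$. With $\delta=1/(2N)$ we have $nM=O(d^3\log N)$, so $N\ge16nM/p$ if $C$ is large. By Proposition~\ref{prop:rich}, the selection gives a rich design except with probability $1/(2N)$. Also, all entries of all inputs are at most $3\sqrt{\log N}=12t/\eps$ in absolute value, except with probability $2dN^{-7/2}\le1/(2N)$. Neither event involves the labels. We assume that both occur.

By Lemma~\ref{lem:normal}, $t^{-D}\varphi^*(tx)=\pm\Phi_{\theta^*}(x)$, with $\theta^*\in\Theta$ and $|\theta_0^*|\le4\log\kappa$. The rescaled noise is bounded by
\[
\nu:=\eta/t^D\le N^{-2}\big(4/(C\eps)\big)^D .
\]
If the constant $C$ of the theorem is large, then
\[
\nu\le\min\{\eps^{2D},R_0^2\}\qquad\text{and}\qquad\sqrt{n+1}\,\eps^{-2D}\nu\le R_0 .
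\]
By \eqref{eq:big}, the relative error of $y[0]$ on the design is at most $\nu\le1/2$. So Step~1 finds the sign of the teacher, and $|Y-G_{\theta^*}|\le2\nu/D\le\nu$. Thus \eqref{eq:Y} holds. By Theorem~\ref{thm:land}(ii), Step~2 ends within Euclidean distance $R_0$ of $\theta^*$, after at most $3r^2L+O(\log N)$ steps.

The map $\varphi(x)\mapsto\pm t^{-D}\varphi(tx)$ is a bijection of $\mathcal M$. Together with the rescaling of the data, it divides the loss by $t^{2D}$. Proposition~\ref{prop:global} therefore gives (i). It also gives (ii), because rescaling does not change the normalized filters. Undoing the rescaling multiplies errors in the coordinates by at most $t^D$. Hence $T+\lceil\log_2t\rceil$ steps suffice in Step~3.

Finally, the value of a network and its $n+1\le CL$ partial derivatives at one input take $O(dL^2)$ operations, by the chain rule. Forming and solving the normal equations takes $O(Nd_LL^2+L^3)$ operations, and the selection takes $O(Nd)$. This proves (iii).
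\end{proof}

\section{A TOY EXAMPLE}\label{sec:toy}

Take the monomial model with $r=2$, $L=3$, stride one, and filters $(1,a)$, $(1,b)$, $(1,c)$. Writing $x_j$ for $x[j]$, and with $\theta_0=0$, the network is
\[
\big((x_0+ax_1)^2+b(x_1+ax_2)^2\big)^2+c\big((x_1+ax_2)^2+b(x_2+ax_3)^2\big)^2 .
\]
At $x'=(1,0,0)$, we get
\[
G=\tfrac14\log\Big(\big((1+a\lambda)^2+b\lambda^2\big)^2+c\lambda^4\Big)
=a\lambda+\frac{b-a^2}2\lambda^2+\Big(\frac{a^3}3-ab\Big)\lambda^3+\frac{c-a^4+6a^2b-b^2}4\lambda^4+\cdots
\]
The parameters $a,b,c$ have orders $1,2,4$, and the coefficients of $\lambda,\lambda^2,\lambda^4$ form the triangular system of Proposition~\ref{prop:tri}. On noiseless labels, the first level of progressive training fits $a$, while $b$ and $c$ perturb $G$ by $O(\eps^2)$. The second level fits $a$ and $b$, while $c$ perturbs $G$ by $O(\eps^4)$. The third level converges to the teacher.

\end{document}
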